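# On the Limits of Distributive Rules in Directed Interval Matrix Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much algebraic rules can save in computing the exact product of two interval $n\times n$ matrices whose entries may contain zero. A program without tests that is correct for all real data must evaluate at least $n^3$ absolute values or maxima of two numbers, even if all analytic operations are free. Hence any such program in directed (Kaucher) interval arithmetic contains at least $n^3/8$ multiplications or divisions, and no interval identity of Strassen type exists. For conditional rules with $\kappa^{2n^2}$ cases, $1\le\kappa\le n/30$, each case given by a program defined for all data, the least number of absolute values is $\Theta(n^3/\kappa)$. The lower bounds carry over to the exact solution of diagonally dominant interval algebraic systems with many right-hand sides.

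## 1 Introduction

The product of two interval $n\times n$ matrices,

$$(\mathbf A\times\mathbf B)_{ij}=\sum_k\mathbf a_{ik}\times\mathbf b_{kj},\tag{1}$$

takes $n^3$ interval multiplications when evaluated as written. For real matrices, distributivity and cancellation reduce the work to $O(n^{2.81})$ operations [13], and further. For intervals such a saving may be sought in three forms:

i) an *enclosure*, that is, a cheaper interval matrix containing (1);

ii) an *identity*, that is, one sequence of operations, without tests, which gives exactly (1) for all data;

iii) a *conditional identity*, that is, a list of such sequences, at least one of which gives exactly (1) for any given data.

Problem i) is well studied. A fixed number of real matrix products gives an enclosure [1], [11], and nine products suffice for an overestimation factor of 1.18 [9].

Directed interval arithmetic [4] is the natural setting for ii) and iii), since it has the cancellation that ordinary interval arithmetic lacks. As a basis for a directed interval matrix algebra, S. Markov, E. Popova and Ch. Ullrich [6, Propositions 2.1–2.3] gave rules for taking a common multiplier out of brackets. The central one is

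$$(\mathbf a+\mathbf b)\times\mathbf c_{\sigma(a+b)}=\mathbf a\times\mathbf c_{\sigma(a)}+\mathbf b\times\mathbf c_{\sigma(b)},\tag{2}$$

where $\sigma$ is the sign, $\mathbf c_+=\mathbf c$, and $\mathbf c_-$ is $\mathbf c$ with its endpoints exchanged. These rules branch on signs, and they exclude intervals with zero strictly between the endpoints. Further conditional relations are given in [10]. We ask what any rules, known or not, can achieve for (1) once the excluded intervals are admitted.

The cubic lower bounds for matrix products known to us restrict cancellation. L. Kerr [5] allows only minima and sums, and W. Miller [8] requires a strong form of numerical stability. Recent bounds for circuits with maxima [3] also concern monotone circuits. These results do not cover an arithmetic with opposite elements. Counting the polynomial pieces of (1) gives no more than order $n^2\log n$. In the other direction, sums of piecewise polynomial terms can be computed in subcubic time by sorting, following J. Matoušek [7]; see [2] for general results of this kind.

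The aims of this paper are:

i) to prove that every identity for (1) needs $n^3$ non-smooth real operations, with no restriction on depth, constants or cancellation (Proposition 3.2);

ii) to find, up to a constant factor, how this number falls with the number of cases of a conditional identity (Proposition 3.3 and Corollary 5.1);

iii) to transfer the lower bounds to systems satisfying the convergence conditions of [6] (Proposition 4.1).

All statements concern exact real data, and every program must be defined on the whole set of data under consideration. The lower bounds use entries of widely different magnitudes. We make no claim about data of a fixed finite precision.

## 2 Directed interval arithmetic and programs

We follow the notation of [6]. A directed interval is a pair of reals $\mathbf a=[a^-,a^+]$, and $D$ is the set of all of them. The interval is proper if $a^-\le a^+$. The set $D^*$ consists of the intervals with $a^-a^+\ge0$; this is where the rules of [6] apply. Addition is componentwise. The dual, the negative and the opposite of $\mathbf a$ are $[a^+,a^-]$, $[-a^+,-a^-]$ and $-_h\mathbf a=[-a^-,-a^+]$. For $a^-a^+>0$, division by $\mathbf a$ is multiplication by $[1/a^+,1/a^-]$.

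We use Kaucher's multiplication in the form due to A. Lakeyev (see [12, Proposition 1]). Let $a_1,a_2,a_3,a_4$ be the positive parts of $a^+,-a^-,a^-,-a^+$, and similarly for $\mathbf b$. Then

$$\begin{aligned}(\mathbf a\times\mathbf b)^-&=\max\{a_3b_3,a_4b_4\}-\max\{a_1b_2,a_2b_1\},\\ (\mathbf a\times\mathbf b)^+&=\max\{a_1b_1,a_2b_2\}-\max\{a_3b_4,a_4b_3\}.\end{aligned}\tag{3}$$

A *program* on a set $E$ of real vectors is a finite sequence $z_1,z_2,\dots$ of functions on $E$, some of which are marked as outputs. It begins with the coordinates of the data. Each later member is obtained by one of two kinds of step:

- a *smooth step* $z_s=\varphi_s(z_1,\dots,z_{s-1})$, where $\varphi_s$ is real analytic on an open set containing all values that its arguments take on $E$;
- a *modulus step* $z_s=|z_t|$, with *argument* $z_t$, $t<s$.

All $z_s$ are continuous on $E$. The *cost* of the program is its number of modulus steps. Thus sums, products, divisions by non-vanishing quantities and roots of positive quantities are free. For upper bounds we use *elementary* programs, whose smooth steps are constants and sums, differences or products of two earlier members. Their *length* is the total number of steps.

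Since $\max\{u,v\}=(u+v+|u-v|)/2$, a maximum or minimum of two numbers costs one modulus step. By (3), a multiplication or division in $D$ costs at most eight: four for the endpoints and four for the maxima. The other operations listed above are smooth. So a sequence of directed interval operations defined on $E$, with $m$ multiplications and divisions, is a program of cost at most $8m$.

A *scheme with $L$ cases* for a function on $E$ is a family of $L$ programs on $E$ such that, at every point of $E$, at least one of them returns the value of the function. Its cost is the largest cost of its members, and its length is defined likewise. Nothing is charged for selecting a correct member.

A formula with $\tau$ sign-controlled duals, as in (2), splits into at most $2^\tau$ cases. So does an algorithm that makes at most $\tau$ two-way tests on any input: we take one program for each path.

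**Remark.** Each member of a scheme must be defined on all of $E$, including the points where it is not selected. This is automatic for algorithms without division. It prevents a test from being hidden in an expression such as $z/|z|$.

## 3 Lower bounds for the matrix product

Let $\mathbf A$ be $m\times l$ and $\mathbf B$ be $l\times n$. A *pattern* consists of sets $I_k\subseteq\{1,\dots,m\}$ and $J_k\subseteq\{1,\dots,n\}$ for $k=1,\dots,l$. It is *full* if these sets are as large as possible. Put

$$N=\sum_k|I_k|\,|J_k|.$$

Fix $\delta>0$. Let $E$ be the set of pairs $(\mathbf A,\mathbf B)$ with

$$\mathbf a_{ik}=[-p'_{ik},p_{ik}]\quad(i\in I_k),\qquad \mathbf b_{kj}=[-q'_{kj},q_{kj}]\quad(j\in J_k),$$

where all $p,p',q,q'$ lie in $[0,\delta)$ and all other entries are zero. These intervals are proper, so the results below also apply to ordinary interval arithmetic. By (3), the upper endpoints of the product are

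$$F_{ij}=\sum_k\max\{p_{ik}q_{kj},\,p'_{ik}q'_{kj}\}.\tag{4}$$

We call a program *correct* at a point if it returns all the $F_{ij}$ there. A modulus step is *idle* at a point if its argument vanishes there.

The idea is to start from zero matrices and switch on one value of $k$ at a time, each on a much smaller scale than the one before. A step that has ceased to be idle then keeps its sign for good. We show that each $k$ uses up $|I_k||J_k|$ idle steps of its own.

The *$k$-th block* of the data is column $k$ of $\mathbf A$ together with row $k$ of $\mathbf B$. We write it as $y=(p_i,p'_i,q_j,q'_j)$, with $i\in I_k$, $j\in J_k$. For positive $y$ put

$$\alpha_i=p'_i/p_i,\qquad\beta_j=q_j/q'_j,$$

so that $p_iq_j>p'_iq'_j$ exactly when $\alpha_i<\beta_j$. A *type* $\pi$ is a linear ordering of the symbols $\alpha_i,\beta_j$. Let $C_\pi$ be the open cone of positive $y$ whose ratios are strictly ordered according to $\pi$. Let $S(\pi)$ be the set of pairs $(i,j)$ with $\alpha_i<\beta_j$ in $\pi$. Finally, let $d(\pi,\pi')$ be the size of the symmetric difference of $S(\pi)$ and $S(\pi')$.

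**Proposition 3.1** *Let $\mathcal P$ be a finite family of programs on $E$. Let $I_k,J_k$ be non-empty, and let the $k$-th block of $x\in E$ be zero. Then there are points $x_\pi\in E$, one for each type and differing from $x$ only in the $k$-th block, such that for every $P\in\mathcal P$:*

*i) a step of $P$ that is idle at $x_\pi$ is idle at $x$;*

*ii) if $P$ is correct at $x_\pi$, then it is correct at $x$;*

*iii) if $P$ is correct at both $x_\pi$ and $x_{\pi'}$, then at least $d(\pi,\pi')$ of its steps are idle at $x$ and not idle at $x_\pi$.*

**Proof.** Write $x+y$ for the point obtained from $x$ by setting its $k$-th block to $y$. By continuity there is $\rho\in(0,\delta)$ with the following two properties for $y\ge0$, $|y|<\rho$. Every argument that is non-zero at $x$ has the same sign at $x+y$. Every program of $\mathcal P$ that is incorrect at $x$ is incorrect at $x+y$. We shall choose the $x_\pi$ in this range, which gives i) and ii).

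*Branches.* Assign a sign $\varepsilon_s=\pm1$ to each modulus step of a program $P\in\mathcal P$. We require only that a step which is not idle at $x$ receive the sign of its argument at $x$. Replacing each $z_s=|z_t|$ by $z_s=\varepsilon_sz_t$ gives a *branch* of $P$.

A branch takes the same values at $x$ as $P$, and all its steps are analytic. Its members $z_s^\varepsilon(y)$ are therefore analytic in a full neighbourhood of $y=0$. There are finitely many branches, so after decreasing $\rho$ all these functions are analytic on the ball $|y|<\rho$.

For $(i,j)\in I_k\times J_k$ and $y\in C_\pi$ in this ball, $F_{ij}(x+y)$ equals the polynomial

$$f^\pi_{ij}(y)=F_{ij}(x)+\begin{cases}p_iq_j,&(i,j)\in S(\pi),\\ p'_iq'_j,&(i,j)\notin S(\pi).\end{cases}$$

Let $G$ be the finite set of all functions $z_s^\varepsilon$ and $z_s^\varepsilon-f^\pi_{ij}$, taken over all programs of $\mathcal P$, branches, types and indices.

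*Choice of the points.* Consider the positive blocks in which all ratios coincide:

$$p'_i=\theta p_i,\qquad q_j=\theta q'_j,\qquad\theta,\ p_i,\ q'_j>0.\tag{5}$$

Substituting (5) into a linear form $\sum(c_ip_i+c'_ip'_i)+\sum(e_jq_j+e'_jq'_j)$ gives

$$\sum p_i(c_i+\theta c'_i)+\sum q'_j(\theta e_j+e'_j).$$

This is a non-zero polynomial in $\theta,p_i,q'_j$ whenever the form is non-zero. Hence there is a block $y^0$ of the form (5) such that $\nabla\psi(0)\cdot y^0\ne0$ for every $\psi\in G$ with $\nabla\psi(0)\neq0$.

For small $\eta>0$, the open set

$$K=\{\lambda y:\ 0<\lambda<\eta,\ |y-y^0|<\eta\}$$

consists of positive vectors in the ball. By Taylor's formula we can also arrange the following.

$(*)$ Let $\psi\in G$. If $\psi(0)\ne0$, then $\psi$ has the sign of $\psi(0)$ throughout $K$. If $\psi(0)=0$ and $\nabla\psi(0)\ne0$, then $\psi$ has the sign of $\nabla\psi(0)\cdot y^0$ throughout $K$.

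An arbitrarily small change of $y^0$ puts its ratios in any prescribed order. So $K\cap C_\pi$ is open and non-empty for every $\pi$. The zero set of a non-zero analytic function on the ball is closed and nowhere dense. We can therefore choose $y_\pi\in K\cap C_\pi$ at which no $\psi\in G$ vanishes unless it vanishes identically. Put $x_\pi=x+y_\pi$.

*Comparison of two branches.* Let $P$ be correct at $x_\pi$ and $x_{\pi'}$. Let $\Gamma$ be the set of modulus steps whose arguments have strictly opposite signs at these two points. By the choice of $\rho$, the steps in $\Gamma$ are idle at $x$, and by definition they are not idle at $x_\pi$. It remains to prove $|\Gamma|\ge d(\pi,\pi')$.

Choose branches $\varepsilon$ and $\varepsilon'$ that agree with $P$ at $x_\pi$ and $x_{\pi'}$, respectively, and have the same signs outside $\Gamma$. This is possible because a zero argument permits either sign. Output $(i,j)$ of branch $\varepsilon$ equals $f^\pi_{ij}$ at $y_\pi$. By the choice of $y_\pi$ it equals $f^\pi_{ij}$ identically. Likewise output $(i,j)$ of branch $\varepsilon'$ is $f^{\pi'}_{ij}$.

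For each step in $\Gamma$, take the quadratic term of the Taylor series at $0$ of its argument in branch $\varepsilon$. Let $H$ be the real linear span of these quadratic forms, so that $\dim H\le|\Gamma|$. We claim that for every $s$,

$$z_s^\varepsilon-z_s^{\varepsilon'}\in H+O(|y|^3).\tag{6}$$

We argue by induction on $s$. For the data the difference is zero.

For a smooth step, let $z$ and $z'$ be the vectors of earlier members in the two branches. Then

$$\varphi_s(z)-\varphi_s(z')=\nabla\varphi_s(z(0))\cdot(z-z')+O(|y|\,|z-z'|).$$

The gradient is a constant vector, and $z-z'=O(|y|^2)$ by induction. This gives (6).

For a modulus step outside $\Gamma$, with argument $z_t$, the difference is $\pm(z_t^\varepsilon-z_t^{\varepsilon'})$, and (6) follows again.

For a step in $\Gamma$ the difference is $\pm(z_t^\varepsilon+z_t^{\varepsilon'})$. By induction, $z_t^\varepsilon$ and $z_t^{\varepsilon'}$ have the same value and the same gradient at $0$. If this value or this gradient were non-zero, then by $(*)$ the two functions would have one and the same sign throughout $K$. But $z_t^\varepsilon(y_\pi)$ and $z_t^{\varepsilon'}(y_{\pi'})$ have opposite signs. So both the value and the gradient vanish, and $z_t^\varepsilon\in H+O(|y|^3)$ by the definition of $H$. By induction the same holds for $z_t^{\varepsilon'}$, and hence for the sum. This proves (6).

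Now apply (6) to the outputs. For each $(i,j)$ in the symmetric difference of $S(\pi)$ and $S(\pi')$, the space $H$ contains

$$f^\pi_{ij}-f^{\pi'}_{ij}=\pm(p_iq_j-p'_iq'_j).$$

These forms have no monomials in common, so they are linearly independent. Hence $|\Gamma|\ge\dim H\ge d(\pi,\pi')$. □

Truncating a program at order two is the device used by V. Strassen [14] to eliminate divisions. Here it is applied to the difference of two branches, and the choice (5) ensures that no first-order quantity can tell the branches apart.

**Proposition 3.2** *For every pattern and every $\delta>0$, a program that is correct on all of $E$ has cost at least $N$. In particular, for the full pattern the cost is at least $mln$.*

**Proof.** Start at $x=0$ and treat $k=1,\dots,l$ in turn, skipping those $k$ for which $I_k$ or $J_k$ is empty. Let $\pi$ place all $\alpha_i$ before all $\beta_j$, and let $\pi'$ place them after. Then $d(\pi,\pi')=|I_k||J_k|$. Apply Proposition 3.1 and replace $x$ by $x_\pi$; the later blocks remain zero. By i) and iii), the number of idle steps falls by at least $|I_k||J_k|$. In total it falls by at least $N$, and initially it was at most the cost. □

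Formula (4) has cost $N$. For the upper endpoints, therefore, not a single maximum in the definition can be saved.

We turn to conditional identities.

**Proposition 3.3** *Let $m=l=n$, let the pattern be full, and let $\kappa\ge1$. A scheme for (4) on $E$ with at most $\kappa^{2n^2}$ cases has cost*

$$\mu\ \ge\ \frac{n^3}{2e^2\kappa}-n^2\ \ge\ \frac{n^3}{15\kappa}-n^2 .$$

**Proof.** We use only the types in which $\alpha$'s and $\beta$'s alternate. They correspond to pairs $(u,v)$ of permutations of $1,\dots,n$, with $\alpha_i$ in place $2u_i-1$ and $\beta_j$ in place $2v_j$. Row $i$ of $S(\pi)$ has $n+1-u_i$ elements and column $j$ has $v_j$ elements. Hence

$$d(\pi,\pi')\ge\sum_i|u_i-u'_i|,\qquad d(\pi,\pi')\ge\sum_j|v_j-v'_j|.$$

For an integer $r\ge0$, the number of vectors in $\mathbb Z^n$ with sum of moduli at most $r$ is at most $2^n\binom{n+r}{n}\le(2e(1+r/n))^n$. So the number of alternating types within distance $r$ of a given one is at most

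$$V(r)=\bigl(2e(1+r/n)\bigr)^{2n}.$$

We build a tree of points of $E$, of depth $n$, with root $0$. At a vertex $x$ of depth $k-1$, the blocks $k,\dots,n$ are zero. Its children are the $(n!)^2$ points $x_\pi$ of alternating type given by Proposition 3.1, applied to block $k$ and the whole scheme.

The tree has $(n!)^{2n}\ge(n/e)^{2n^2}$ leaves. Some member $P$ of the scheme is therefore correct at no fewer than $(n/(e\kappa))^{2n^2}$ of them. For a vertex $x$, let $w(x)$ be the number of leaves in its subtree at which $P$ is correct. By ii), $P$ is correct at every vertex with $w>0$.

Descend from the root along $x^0,x^1,\dots,x^n$, always taking a child with the largest $w$. Let $s_k$ be the number of children of $x^{k-1}$ with $w>0$. Then $w(x^{k-1})\le s_kw(x^k)$ and $w(x^n)=1$, so $w(x^0)\le s_1\cdots s_n$.

Let $r_k$ be the number of steps of $P$ that are idle at $x^{k-1}$ and not at $x^k$. By iii), the types of all the $s_k$ children lie within distance $r_k$ of the type of $x^k$. Thus $s_k\le V(r_k)$. By i), $r_1+\dots+r_n\le\mu$. The inequality between the arithmetic and geometric means now gives

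$$\Bigl(\frac n{e\kappa}\Bigr)^{2n^2}\le\prod_{k=1}^nV(r_k)\le\Bigl(2e\Bigl(1+\frac\mu{n^2}\Bigr)\Bigr)^{2n^2}.$$

Taking roots proves the first inequality. The second follows from $2e^2<15$. □

**Corollary 3.1** *Consider the exact product (1) for all proper interval $n\times n$ matrices.*

*i) A fixed sequence of directed interval operations that computes it contains at least $n^3/8$ multiplications and divisions.*

*ii) Suppose that an algorithm computes it using real constants, additions, subtractions and multiplications, with at most $\mu$ modulus steps and at most $\tau$ two-way tests on any input. Then*

$$\mu+n^2\ge\tfrac1{15}\,n^3\,2^{-\tau/(2n^2)}.$$

**Proof.** Restrict the data to $E$. Part i) follows from Proposition 3.2 and the count in Section 2. Part ii) is Proposition 3.3 with $\kappa^{2n^2}=2^\tau$. □

Thus a bounded number of tests per matrix entry saves at most a constant factor. To reach $\mu=O(n^{3-\epsilon})$, with $0<\epsilon\le1$, such an algorithm must make at least $2\epsilon n^2\log_2n-O(n^2)$ tests.

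## 4 Applications to systems of interval algebraic equations

Let $\|\mathbf a\|=\max\{|a^-|,|a^+|\}$, and use the corresponding row-sum norm for matrices. Let $\mathbf D$ be the diagonal part of $\mathbf A$. The iteration for $\mathbf A\times\mathbf x=\mathbf b$ in [6, Proposition 3.1] is analysed under the conditions

$$\|\mathbf D^{-1}\|<1,\qquad\|\mathbf A-_h\mathbf D\|<1.\tag{7}$$

For real $\mathbf A$, the same paper considers a formula of Cramer type. When many right-hand sides are given, one may hope to process an interval matrix once and then apply a cheap formula of this kind to each of them. The next statement limits every such formula.

**Proposition 4.1** *Consider the systems $\mathbf A\times\mathbf X=\mathbf B$ of order $2n$, with $r$ right-hand sides and proper entries, that satisfy (7). A program that returns the exact algebraic solution of all these systems has cost at least $n^2r$. For $r=n$, a scheme with at most $\kappa^{2n^2}$ cases has cost at least $n^3/(15\kappa)-n^2$.*

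**Proof.** Let $(\mathbf U,\mathbf V)$ range over the set $E$ for the full pattern of sizes $n\times n$ and $n\times r$, with $\delta=1/(2n)$. Put

$$\mathbf A=\begin{pmatrix}2I&\mathbf U\\0&2I\end{pmatrix},\qquad\mathbf B=\begin{pmatrix}0\\2\mathbf V\end{pmatrix}.$$

Both norms in (7) are at most $1/2$. The lower block of equations gives $\mathbf X_2=\mathbf V$, and the upper block gives $2\mathbf X_1+\mathbf U\times\mathbf V=0$. So the upper endpoints of $\mathbf U\times\mathbf V$ are those of $\mathbf X_1$ multiplied by $-2$. Forming $\mathbf A,\mathbf B$ and making this last multiplication are smooth steps. The assertions now follow from Propositions 3.2 and 3.3. □

**Remark.** For a real matrix $A$, the system splits into a real system with matrix $A$ for the midpoints and one with matrix $|A|$ for the signed radii $(x^+-x^-)/2$. Under (7) both are non-singular. The cost is then at most $4n^2$, whatever the value of $r$. For interval matrices, no preprocessing without tests brings the cost below $n^2$ per right-hand side.

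## 5 Numerical algorithm

We now show that the lower bounds have the right order. Let $M(n)$ be the least length of an elementary program without modulus steps that multiplies real $n\times n$ matrices. Then $n^2\le M(n)=O(n^{2.81})$.

The first bound shows how far the restriction to $D^*$ can be relaxed without tests. It rests on the familiar splitting of endpoints by sign.

**Proposition 5.1** *Fix a pattern for $n\times n$ matrices. Let $\mathbf a_{ik}$, $i\in I_k$, and $\mathbf b_{kj}$, $j\in J_k$, be arbitrary in $D$, and let all other entries lie in $D^*$. Then (1) is computed by one elementary program of cost at most $4n^2+4N$ and length $O(M(n)+N)$.*

**Proof.** The positive parts in (3) cost two modulus steps per entry. Write each maximum in (3) as $u+v-\min\{u,v\}$. The terms $u+v$, summed over $k$, are given by eight real matrix products. For $\mathbf a\in D^*$ we have $a_1a_2=a_3a_4=0$, so all four minima vanish if either factor lies in $D^*$. It remains to evaluate four minima for each of the $N$ other pairs. □

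Thus the product is as fast as the real one, up to a constant, when one factor has all its entries in $D^*$. By Proposition 3.2, each pair of factors that are both allowed to leave $D^*$ must be paid for separately.

For conditional identities we adapt Matoušek's method [7]. The lines $a^-=0$, $a^+=0$ and $a^-+a^+=0$ cut $D$ into six closed sectors. Put $\chi(0)=0$, and for $\mathbf a\neq0$ put

$$\chi(\mathbf a)=\frac{\min\{|a^-|,|a^+|\}}{\max\{|a^-|,|a^+|\}}.$$

Suppose we know a sector containing $\mathbf a$, a sector containing $\mathbf b$, and one valid inequality $\chi(\mathbf a)\le\chi(\mathbf b)$ or $\chi(\mathbf a)\ge\chi(\mathbf b)$. Then each endpoint of $\mathbf a\times\mathbf b$ is a known one of the five expressions $0$, $a^\pm b^\pm$.

Indeed, by (3) the signs of the endpoints settle this, except when a maximum has to choose between two products. In that case write the moduli of the endpoints as $s,\chi(\mathbf a)s$ and $s',\chi(\mathbf b)s'$; the sectors tell which is which. The maximum compares either $ss'$ with $\chi(\mathbf a)\chi(\mathbf b)ss'$, or $\chi(\mathbf a)ss'$ with $\chi(\mathbf b)ss'$. Both comparisons are decided by what we know.

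**Numerical Algorithm** (with an integer parameter $g$, $1\le g\le n$)

1. For each $k$, sort the $2n$ entries of the $k$-th block by $\chi$. Cut the list into $g$ consecutive groups of at most $\lceil2n/g\rceil$ entries. Label each entry by its group and a sector containing it.

2. Sum the terms $\mathbf a_{ik}\times\mathbf b_{kj}$ whose factors lie in different groups. For this, form one real matrix product for each label, each $\lambda\in\{+,-\}$ and each of the two endpoints of the result. The left factor has entry $a^\lambda_{ik}$ where $\mathbf a_{ik}$ carries the label, and zero elsewhere. The right factor has as entry $(k,j)$ the required multiplier of $a^\lambda_{ik}$, which is $b^-_{kj}$, $b^+_{kj}$ or $0$. This entry is $0$ when the groups coincide.

3. Add the terms whose factors lie in the same group, using (3).

**Proposition 5.2** *For arbitrary $\mathbf A,\mathbf B\in D^{n\times n}$, the algorithm gives a scheme of elementary programs for (1). It has at most $(6g)^{2n^2}$ cases, cost at most $12n^3/g$, and length $O(gM(n)+n^3/g)$. A correct case is found with $O(n^2\log n)$ tests and operations, without division.*

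**Proof.** Once the labels of the $2n^2$ entries are fixed, steps 2 and 3 form an elementary program. It is correct for the data that receive these labels, by the observation above. There are $6g$ labels, which bounds the number of cases.

Step 2 consists of $24g$ real matrix products and their summation, and it has no modulus steps. A group of $s$ entries contributes at most $s^2/4$ terms to step 3. So step 3 has at most

$$n\cdot\tfrac14\cdot2n\lceil2n/g\rceil\le\frac{3n^3}{2g}$$

terms, each of cost at most eight. In step 1, zero entries are detected first, and the other values of $\chi$ are compared by cross-multiplication. □

**Corollary 5.1** *Let $1\le\kappa\le n/30$. The least cost of a scheme with at most $\kappa^{2n^2}$ cases for the product of two arbitrary directed interval $n\times n$ matrices lies between*

$$\frac{n^3}{30\kappa}\qquad\text{and}\qquad\frac{144\,n^3}{\kappa}.$$

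*If also $\kappa^2M(n)\le n^3$, then the least length of such a scheme of elementary programs is $\Theta(n^3/\kappa)$.*

**Proof.** The lower bound follows from Proposition 3.3, since $n^2\le n^3/(30\kappa)$. It also bounds the length from below. For $\kappa<6$, direct evaluation of (1) has cost at most $8n^3$ and length $O(n^3)$. For $\kappa\ge6$, apply Proposition 5.2 with $g=\lfloor\kappa/6\rfloor\ge\kappa/12$. Under the additional assumption, $gM(n)\le n^3/\kappa$. □

With $g=\lceil\sqrt{n^3/M(n)}\,\rceil$, the whole algorithm takes $O(\sqrt{n^3M(n)})$ operations, which is subcubic. It makes $O(n^2\log n)$ tests, and by Corollary 3.1 ii) this order is necessary for a polynomial saving without division. Table 1 collects the bounds.

| data | cases | lower bound | upper bound |
|---|---|---|---|
| in $D^*$ outside a given pattern | $1$ | $N$ | $4N+4n^2$ |
| arbitrary | $1$ | $n^3$ | $4n^3+4n^2$ |
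| arbitrary | $\kappa^{2n^2}$, $1\le\kappa\le n/30$ | $n^3/(30\kappa)$ | $144n^3/\kappa$ |

Table 1. Number of modulus steps for the exact product of interval $n\times n$ matrices.

## References

[1] Ceberio, M.; Kreinovich, V.: *Fast Multiplication of Interval Matrices (Interval Version of Strassen's Algorithm).* Reliable Computing, 10, 2004, 241–243.

[2] Graf, D.; Labib, K.; Uznański, P.: *Hamming Distance Completeness and Sparse Matrix Multiplication.* arXiv:1711.03887.

[3] Hertrich, C.; Stargalla, M.: *Tropical Circuits with Scalar Multiplication Gates.* arXiv:2607.11540, 2026.

[4] Kaucher, E.: *Interval Analysis in the Extended Interval Space IR.* Computing Suppl. 2, 1980, 33–49.

[5] Kerr, L. R.: *The Effect of Algebraic Structure on the Computational Complexity of Matrix Multiplication.* Ph.D. thesis, Cornell University, 1970.

[6] Markov, S.; Popova, E.; Ullrich, Ch.: *On the Solution of Linear Algebraic Equations Involving Interval Coefficients.* In: Iterative Methods in Linear Algebra II (Eds. S. Margenov, P. Vassilevski), IMACS Series in Computational and Applied Mathematics, 3, 1996, 216–225.

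[7] Matoušek, J.: *Computing Dominances in $E^n$.* Information Processing Letters, 38, 1991, 277–278.

[8] Miller, W.: *Computational Complexity and Numerical Stability.* SIAM J. Computing, 4, 1975, 97–107.

[9] Nguyen, H. D.: *Efficient Implementation of Interval Matrix Multiplication.* In: Applied Parallel and Scientific Computing, Springer, 2012.

[10] Popova, E. D.: *Multiplication Distributivity of Proper and Improper Intervals.* Reliable Computing, 7, 2001, 129–140.

[11] Rump, S. M.: *Fast Interval Matrix Multiplication.* Numerical Algorithms, 61, 2012, 1–34.

[12] Shary, S. P.: *Numerical Computation of Formal Solutions to Interval Linear Systems of Equations.* arXiv:1903.10272, 2019.

[13] Strassen, V.: *Gaussian Elimination Is Not Optimal.* Numerische Mathematik, 13, 1969, 354–356.

[14] Strassen, V.: *Vermeidung von Divisionen.* J. Reine Angew. Math., 264, 1973, 184–202.
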